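# Error Exponents at All Rates for Very Noisy and Wideband Classical-Quantum Channels via a Reverse Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Burnashev–Holevo random coding bound, proved by Cheng and Liu, has the optimal exponent above the critical rate. We prove a converse below the critical rate in two settings. For coherent-state signalling through thermal noise of positive temperature, with bounded signal energy and an unlimited number of modes, we determine the reliability function per unit energy at every positive rate. Pulse-position modulation attains it. For a finite-input classical-quantum channel of capacity $C$ whose outputs have all eigenvalues at least $\lambda>0$, we show that the reliability function exceeds the random coding exponent by at most $K_\lambda C^{5/4}$ at every positive rate. This determines the whole reliability curve in the very noisy limit around any full-rank state.

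The proofs rest on a quantum version of de Caen's lower bound for the probability of a union. For these channels it shows that sufficiently small pairwise errors add up, at the exponential scale, for every code and every measurement.

## 1. Introduction

Shannon [Sha48] showed that the decoding error of a memoryless channel can be made to vanish at any rate $R$ below the capacity $C$. The best exponential rate at which it vanishes is the *reliability function* $E(R)$. Gallager's random coding bound [Gal65] and the sphere-packing bound of Shannon, Gallager and Berlekamp [SGB67] determine $E(R)$ above a critical rate. Below that rate it is not fully known even for the binary symmetric channel.

A few classical models have been solved at every rate. The standard ones are very noisy channels [Rei63, Gal65, SGB67], the infinite-bandwidth Gaussian channel [Wyn67, Gal68], and the Poisson channel [Wyn88]. For the second, and to leading order for the first,

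$$
E(R)=\begin{cases}C/2-R,&0<R\le C/4,\\ (\sqrt C-\sqrt R)^2,&C/4\le R\le C.\end{cases}\tag{1.1}
$$

Thus random coding is optimal even on its straight-line portion.

For a classical-quantum channel $x\mapsto W_x$ with a finite input alphabet, define

$$
E_0(s)=\max_p\Big\{-\log\operatorname{Tr}\Big(\sum_xp(x)W_x^{\frac1{1+s}}\Big)^{1+s}\Big\},\qquad E_{\rm r}(R)=\max_{0\le s\le1}\{E_0(s)-sR\}.
$$

Burnashev and Holevo [BH98] conjectured a quantum form of Gallager's bound. Cheng and Liu [CL25, Section 3] proved it, also for separable infinite-dimensional outputs: if $M$ codewords are drawn independently from $p$, the minimum average error satisfies

$$
\mathbb E\,P_{\rm e}\le1.102\,(M-1)^s\operatorname{Tr}\Big(\sum_xp(x)W_x^{\frac1{1+s}}\Big)^{1+s},\qquad0\le s\le1.\tag{1.2}
$$

Hence $E\ge E_{\rm r}$. For finite-dimensional outputs, Dalai's sphere-packing bound [Dal13, Theorem 5] states that

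$$
E(R)\le\sup_{s\ge0}\{E_0(s)-sR'\},\qquad0<R'<R.\tag{1.3}
$$

The two bounds separate below the critical rate.

> **Question.** Is the Burnashev–Holevo exponent optimal at all rates for very noisy and wideband channels when the output states do not commute?

There are three reasons to ask.

(I) These are the regimes in which classical theory suggests that a complete answer is possible.

(II) Weak signals in a thermal background are a basic model of optical and microwave communication. The question includes whether any code has a better exponent there than orthogonal signals.

(III) The straight-line portion of $E_{\rm r}$ comes from adding pairwise errors. Its optimality would mean that no collective measurement can use interference to avoid that sum.

Work on converses at low rates goes back to Burnashev and Holevo [BH98] and Holevo [Hol00], who bounded the exponent at rate zero. Dalai [Dal13] and Dalai and Winter [DW17] developed sphere-packing and low-rate bounds. Renes [Ren25] and Li and Yang [LY25] established $E=E_{\rm r}$ above the critical rate in finite dimensions, before the one-shot bound (1.2). Cheng and Liu [CL26] later bounded the error of any ensemble from above by a constant times the sum of its pairwise errors. Recent exact exponents for quantum erasure channels without feedback also stop at the critical rate [Wil26, MF26]. We know of no earlier answer to the Question for noncommuting mixed states.

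The difficulties are the following.

(i) The classical straight-line bound [SGB67] conditions on the output of one part of the block. A collective measurement produces no such intermediate output.

(ii) The Nussbaum–Szkoła reduction [NS09] compares two states. Applied to two codewords, it misses the factor $M$ responsible for the term $-R$ in (1.1).

(iii) Overlaps between quantum pairwise errors are complex numbers. They depend on phases that the pairwise distances do not record.

We answer the Question affirmatively in two settings. Consider first coherent-state codes in thermal noise with mean photon number $N>0$, using any number of modes. Measure rate and exponent per received signal photon, and put

$$
\varphi(\alpha)=\big((N+1)^\alpha-N^\alpha\big)\big((N+1)^{1-\alpha}-N^{1-\alpha}\big).
$$

Theorem 3.2 states that

$$
E(R)=\max_{1/2\le\alpha\le1}\frac{\varphi(\alpha)-(1-\alpha)R}{\alpha}\qquad\text{for all }R>0.
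$$

Second, for every finite-input channel with $W_x\ge\lambda\mathbf1$, Theorem 4.2 states that

$$
0\le E(R)-E_{\rm r}(R)\le K_\lambda C^{5/4}\qquad\text{for all }R>0.
$$

For fixed $\lambda>0$, the curve $E_{\rm r}$ has height of order $C$. The remainder is therefore negligible on that scale as $C\to0$. We do not prove that it is zero for a fixed finite-dimensional channel.

| Channel | Rates | Exponent | Reference |
|---|---|---|---|
| Classical, very noisy or wideband Gaussian | all | (1.1) | [SGB67, Wyn67] |
| Classical-quantum | above the critical rate | $E_{\rm r}$ | [Dal13, Ren25, LY25, CL25] |
| Wideband thermal, coherent inputs, $N>0$ | all | exact | Theorem 3.2 |
| Classical-quantum, $W_x\ge\lambda\mathbf1$ | all | $E_{\rm r}+O_\lambda(C^{5/4})$ | Theorem 4.2 |

The main technical step is a *reverse union bound* (Theorem 2.3). Classically, de Caen's inequality [dC97] was applied to coding by Séguin [Seg98] and given free weights by Cohen and Merhav [CM04]. The idea of controlling overlaps through the distance distribution of the code is due to Burnashev [Bur00] and Barg and McGregor [BM05]. We use operator weights, built by filtering imaginary powers of the states. A moment inequality then removes the phases in (iii).

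Section 2 proves the reverse union bound. Sections 3 and 4 treat wideband and very noisy channels, and Section 5 concludes. Appendix A contains the trace computations, and Appendix B proves the moment inequality.

### 1.1 Notation

Logarithms are natural. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_p$ for Schatten norms, and $\langle A,B\rangle=\operatorname{Tr}A^\dagger B$. Inner products are antilinear in the first argument.

For states $\rho_1,\dots,\rho_M$ on a separable Hilbert space, with $M\ge2$, define

$$
P_{\rm e}=\inf_{\text{POVM }\{\Lambda_m\}}\frac1M\sum_m\operatorname{Tr}\rho_m(\mathbf1-\Lambda_m),\qquad b_{ml}=\operatorname{Tr}\sqrt{\rho_m}\sqrt{\rho_l},\qquad Z_m=\sum_{l\ne m}b_{ml}.
$$

For $\beta>0$ and $z\in\mathbb C$, let

$$
\psi_\beta(z)=\frac{\cosh(\beta/2)-\cosh(\beta(z-\frac12))}{\cosh(\beta/2)-1},\qquad\psi_0(z)=4z(1-z).
$$

The constant $K$ may change from line to line. Its permitted dependence is stated in each proof.

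## 2. Quantum Hypothesis Testing and Reverse Union Bounds

We begin with a converse for arbitrary ensembles.

**Theorem 2.1 (Quantum de Caen inequality).** Let $T_{mk}$, $m\ne k$, be bounded operators, and set

$$
\mathsf A=\sum_{m\ne k}\langle\sqrt{\rho_k},\sqrt{\rho_m}\,T_{mk}\rangle,\qquad
\mathsf B=\sum_k\Big\|\sum_{m:\,m\ne k}\sqrt{\rho_m}\,T_{mk}\Big\|_2^2,\qquad
\mathsf C=\sum_{m\ne k}\|T_{mk}\sqrt{\rho_k}\|_2^2.
$$

Then

$$
|\mathsf A|\le\sqrt{MP_{\rm e}}\,\big(\sqrt{\mathsf B}+\sqrt{\mathsf C}\big).
$$

*Proof.* Fix a POVM and insert $(\mathbf1-\Lambda_k)+\Lambda_k$ between $\sqrt{\rho_k}$ and $\sqrt{\rho_m}$. Cauchy–Schwarz and cyclicity of the trace give

$$
|\mathsf A|\le\sum_k\|(\mathbf1-\Lambda_k)\sqrt{\rho_k}\|_2\Big\|\sum_{m:\,m\ne k}\sqrt{\rho_m}\,T_{mk}\Big\|_2+\sum_{m\ne k}\|\Lambda_k\sqrt{\rho_m}\|_2\,\|T_{mk}\sqrt{\rho_k}\|_2.
$$

An effect dominates its square. Hence both $\sum_k\|(\mathbf1-\Lambda_k)\sqrt{\rho_k}\|_2^2$ and $\sum_{m\ne k}\|\Lambda_k\sqrt{\rho_m}\|_2^2$ are at most $M$ times the average error of the POVM. Apply Cauchy–Schwarz to each sum and take the infimum. ∎

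The overlaps between different errors enter through $\mathsf B$. To estimate them, we split each competing signal into a component along the transmitted signal and a perpendicular component. The following definition records what we need from this splitting. The numbers $q$ and $t$ represent the squared parallel and perpendicular distances.

**Definition 2.2 (Gaussian-like ensemble).** Fix $F,J\in\mathbb N$, $r\ge0$, $L\ge1$ and $\delta\in(0,\frac14]$ with

$$
e^{\delta^2L}\ge\max\{32,L,J\}.\tag{2.1}
$$

Put $h=(\frac12,\frac12)$ and $\Delta(\zeta)=\delta^2L+\frac14\delta L|\operatorname{Im}\zeta|^2$ for $\zeta\in\mathbb C^2$.

An ensemble is *Gaussian-like* with these parameters if, for each $k$, the indices $m\ne k$ can be divided into at most $J$ classes, each carrying the following data:

- numbers $q,t\in[0,L]$ with $t\le r$;
- vectors $g_m=(g_m^f)_{f=1}^F$ in a direct sum of $F$ finite-dimensional complex Hilbert spaces, with $|g_m|^2=t$;
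- entire Hilbert–Schmidt-valued functions $\Theta_m$ on $\mathbb C^2$, bounded for $\operatorname{Re}\zeta\in[0,\frac34]^2$.

With $u_{ml}=\sum_f|\langle g_m^f,g_l^f\rangle|\in[0,t]$, we require the following for all $m,l$ in the class, including $m=l$.

**(G0)** There is a strongly continuous family of unitaries $U_m(\tau)$, $\tau\in\mathbb R^2$, with $U_m(0)=\mathbf1$ and

$$
\Theta_m(i\tau)=U_m(\tau)\sqrt{\rho_k},\qquad\Theta_m(h+i\tau)=\sqrt{\rho_m}\,U_m(\tau).
$$

**(G1)** $b_{mk}\ge e^{-q-t-\delta^2L}$ and $b_{ml}\ge e^{-|g_m-g_l|^2-\delta^2L}$.

**(G2)** If $\operatorname{Re}\zeta=(\alpha,\alpha')\in[\frac14,\frac34]^2$, then

$$
|\langle\sqrt{\rho_k},\Theta_m(\zeta)\rangle|\le\exp\{-4\alpha(1-\alpha)t-4\alpha'(1-\alpha')q+\Delta(\zeta)\}.
$$

**(G3)** If $\operatorname{Re}\zeta=\operatorname{Re}\zeta'=(\alpha,\frac14)$ with $\alpha\in[\frac14,\frac12]$, then

$$
|\langle\Theta_m(\zeta),\Theta_l(\zeta')\rangle|\le\exp\{-q-8\alpha t+8\alpha^2(t+u_{ml})+\Delta(\zeta)+\Delta(\zeta')\}.
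$$

Sections 3 and 4 verify these conditions for every code over the channels considered there.

**Theorem 2.3 (Reverse union bound).** There is a constant $K_F$, depending only on $F$, such that every Gaussian-like ensemble satisfies

$$
P_{\rm e}\ge e^{-K_F\delta L}\,\frac1M\sum_m\min\{Z_m,e^{-r}\}.
$$

*Proof.* Write $X\lesssim Y$ if $X\le e^{K\delta L}Y$ with $K$ depending only on $F$. By (2.1), this notation absorbs constants and fixed powers of $L$ and $J$. Conditions (G0)–(G2) give

$$
b_{mk}\lesssim e^{-q-t}\lesssim b_{mk}.\tag{2.2}
$$

**Step 1: Filtering.** Fix $k$ and a class. For $y\in\mathbb R^2$, define

$$
w_y(\zeta)=\frac{e^{\frac12\delta L(\zeta_1^2+\zeta_2^2)-\zeta_1y_1-\zeta_2y_2}}{(2\pi)^2},\qquad T_m(y)=\int_{\mathbb R^2}w_y(i\tau)\,U_m(\tau)\,d\tau.
$$

The operator $T_m(y)$ is bounded. By (G0) and Cauchy's theorem in each variable,

$$
\sqrt{\rho_m}\,T_m(y)=\int w_y(\theta+i\tau)\,\Theta_m(h+\theta+i\tau)\,d\tau,\qquad h+\theta\in[0,\tfrac34]^2,\tag{2.3}
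$$

$$
T_m(y)\sqrt{\rho_k}=\int w_y(\theta+i\tau)\,\Theta_m(\theta+i\tau)\,d\tau,\qquad\theta\in[0,\tfrac34]^2.\tag{2.4}
$$

The contour shifts are valid because $\Theta_m$ is bounded and $w_y$ has Gaussian decay in $\tau$. Since $\delta L\ge1$, we also have

$$
\int|w_y(\theta+i\tau)|\,e^{\frac14\delta L|\tau|^2}d\tau\le e^{\frac12\delta L|\theta|^2-\theta\cdot y}.\tag{2.5}
$$

**Step 2: Choosing the centre of the filter.** Let $a(y)=\langle\sqrt{\rho_k},\sqrt{\rho_m}\,T_m(y)\rangle$ and $|y|_1=|y_1|+|y_2|$. In (2.3), choose $\theta\in\{\pm\delta\}^2$ with $\theta\cdot y=\delta|y|_1$. Then (G2), (2.5) and $q+t\le2L$ yield

$$
|a(y)|\le e^{-q-t+10\delta^2L-\delta|y|_1}.
$$

Thus $a$ is integrable, and Fourier inversion gives $\int a(y)\,dy=b_{mk}$. Moreover,

$$
\int_{|y|_1>26\delta L}|a(y)|\,dy\le16\,\delta^{-2}e^{-q-t-3\delta^2L}\le\tfrac12b_{mk},
$$

where we used (G1), (2.1) and $\delta^{-2}\le L$. The remaining region has area $2(26\delta L)^2$. It therefore contains a point $y_m$ with $|a(y_m)|\gtrsim b_{mk}$.

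Let $T_m$ be $T_m(y_m)$ multiplied by the phase that makes $a(y_m)$ positive, and put $\xi_m=\sqrt{\rho_m}\,T_m$. Then

$$
\langle\sqrt{\rho_k},\xi_m\rangle\gtrsim b_{mk}.\tag{2.6}
$$

**Step 3: Norms and overlaps.** For $y=y_m$ and $\theta\in[-\frac14,\frac14]^2$, the right side of (2.5) is $\lesssim1$. Use (2.4) with $\theta=(\frac14,\frac14)$, and (G3) with $l=m$ and $\alpha=\frac14$. Since $u_{mm}=t$,

$$
\|T_m\sqrt{\rho_k}\|_2^2\lesssim e^{-q-t}.\tag{2.7}
$$

Next use (2.3) for both $\xi_m$ and $\xi_l$, with $\theta=(\alpha-\frac12,-\frac14)$ and $\alpha=t/(2(t+u_{ml}))\in[\frac14,\frac12]$. Condition (G3) gives

$$
|\langle\xi_m,\xi_l\rangle|\lesssim e^{-q-t}\kappa_t(u_{ml}),\qquad\kappa_t(u)=\exp\Big(-t\,\frac{t-u}{t+u}\Big).\tag{2.8}
$$

If $t=0$, take $\alpha=\frac14$ and $\kappa_0=1$.

**Step 4: Summing over competitors.** Set $c_m=(1+e^rZ_m)^{-1}$. Within one class, (2.8), Lemma B.1 and (G1) imply

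$$
\begin{aligned}
\Big\|\sum_mc_m\xi_m\Big\|_2^2
&\lesssim e^{-q-t}\Big(\sum_mc_m^2+e^t\sum_{m\ne l}c_mc_lb_{ml}\Big)\\
&\le e^{-q-t}\sum_mc_m^2(1+e^rZ_m)\ \lesssim\ \sum_mc_mb_{mk}.
\end{aligned}
$$

The second line uses $2c_mc_l\le c_m^2+c_l^2$, $t\le r$ and (2.2). Combining the classes by Cauchy–Schwarz costs a factor of at most $J$.

Carry out this construction for every $k$, take $T_{mk}=c_mT_m$, and let $\Sigma=\sum_mc_mZ_m>0$. The last estimate gives $\mathsf B\lesssim\Sigma$. Equations (2.6) and (2.7) give $\mathsf A\gtrsim\Sigma$ and $\mathsf C\lesssim\Sigma$. Theorem 2.1 now yields $MP_{\rm e}\gtrsim\Sigma$. Finally, $c_mZ_m\ge\frac12\min\{Z_m,e^{-r}\}$. ∎

To bound $Z_m$ from below, we use Plotkin's averaging argument.

**Lemma 2.4.** Let $M\ge4$. Suppose that $b_{ml}\ge e^{-|f_m-f_l|^2-\eta}$ for vectors $f_m$ with $|f_m|^2\le r$. Then at least $M/2$ indices satisfy

$$
Z_m\ge\tfrac M4\,e^{-2r-8r/M-\eta}.
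$$

*Proof.* Consider the $M'=\lceil M/2\rceil$ indices with the smallest $Z_m$. The mean of $|f_m-f_l|^2$ over distinct pairs among them is at most $2rM'/(M'-1)\le2r+8r/M$. By Jensen's inequality and $M'-1\ge M/4$, the largest of these $M'$ values of $Z_m$ satisfies the bound. So do the other $M-M'$ values. ∎

## 3. Wideband Bosonic Channel Coding

Fix $N>0$, and put

$$
\beta=\log(1+1/N),\qquad r_*=\varphi(\tfrac12)=(\sqrt{N+1}-\sqrt N)^2.
$$

Then $\varphi=r_*\psi_\beta$.

**Definition 3.1 (Coherent-state coding in thermal noise).** Let $\sigma$ be the product thermal state with mean photon number $N$ in each mode, and let $D(\gamma)$ be the displacement operator.

1. The sender chooses any finite number $n$ of modes and amplitudes $\gamma_1,\dots,\gamma_M\in\mathbb C^n$ with $|\gamma_m|^2\le S$.
2. For the equiprobable message $m$, the receiver obtains $\rho_m=D(\gamma_m)\sigma D(\gamma_m)^\dagger$.
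3. The receiver applies an arbitrary joint measurement.

Let $P^\star(M,S)$ be the infimum of $P_{\rm e}$ over $n$ and the amplitudes. *Pulse-position modulation* is the code with $n=M$ that places amplitude $\sqrt S$ in mode $m$ and zero in the other modes.

Both $S$ and $N$ refer to the channel output. The model thus covers coherent inputs to any phase-insensitive Gaussian attenuator, amplifier or additive-noise channel with mixed outputs.

**Theorem 3.2.** For every $N>0$ and $R>0$,

$$
\lim_{S\to\infty}-\frac1S\log P^\star(\lceil e^{RS}\rceil,S)=E_N(R):=\max_{1/2\le\alpha\le1}\frac{\varphi(\alpha)-(1-\alpha)R}{\alpha}.
$$

Pulse-position modulation attains this exponent. In particular, $E_N(R)=2r_*-R$ for $0<R\le r_*$.

*Remark 3.3.* The critical rate is $r_*=\tanh(\beta/4)$. The exponent vanishes at $R=\beta$, the known capacity per unit cost [DPW19]. The ratio $r_*/\beta$ is strictly less than the classical value $1/4$ and tends to it as $N\to\infty$.

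*Proof.* The function $\varphi$ is strictly concave, with $\varphi'(\frac12)=0$, $\varphi(1)=0$ and $\varphi'(1)=-\beta$. Hence

$$
R_\alpha=\varphi(\alpha)-\alpha\varphi'(\alpha)
$$

increases from $r_*$ to $\beta$ on $[\frac12,1]$. The expression maximized in $E_N(R)$ has derivative $(R-R_\alpha)/\alpha^2$. This gives the stated formula for $R\le r_*$, the value zero for $R\ge\beta$, and

$$
E_N(R_\alpha)=\varphi(\alpha)+(1-\alpha)\varphi'(\alpha).
$$

**Step 1: Achievability.** Fix $\alpha\in[\frac12,1)$ and let $p=1/\alpha$. In this step, $\sigma$ denotes the one-mode thermal state and $\rho$ its displacement by $\sqrt S$. Let $W_j$ be the $n$-mode state with $\rho$ in position $j$ and $\sigma$ elsewhere. Lemma A.2 gives

$$
c:=\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}=e^{-S\varphi(\alpha)}.
$$

Put $X_n=\sum_{j=1}^n\big(W_j^\alpha-c(\sigma^\alpha)^{\otimes n}\big)$. Then $X_{n+1}=X+Y$, where

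$$
X=X_n\otimes\sigma^\alpha,\qquad Y=(\sigma^\alpha)^{\otimes n}\otimes(\rho^\alpha-c\sigma^\alpha).
$$

A norming functional of $X_n$, tensored with $\sigma^{1-\alpha}$, is a norming functional of $X$ that annihilates $Y$. Therefore $\|X-Y\|_p\ge\|X\|_p$. The Clarkson–McCarthy inequality [McC67] states that

$$
\|X+Y\|_p^p+\|X-Y\|_p^p\le2\|X\|_p^p+2\|Y\|_p^p,\qquad1\le p\le2.
$$

Since $\|Y\|_p\le2$, induction gives $\|X_n\|_p^p\le2^{p+1}n$. Consequently $\|n^{-1}\sum_jW_j^\alpha\|_p\to c$.

Apply (1.2) to the uniform distribution on $W_1,\dots,W_n$, with $s=p-1$, and let $n\to\infty$. With probability tending to one, the $M$ chosen positions are distinct. The code is then pulse-position modulation with some idle modes. Its error therefore satisfies

$$
P_{\rm e}\le1.102\,(M-1)^{(1-\alpha)/\alpha}e^{-S\varphi(\alpha)/\alpha}.
$$

Optimizing over $\alpha$ proves achievability.

**Step 2: Converse for $R>r_*$.** This is the usual sphere-packing argument. Adding one mode, we may assume $|\gamma_m|^2=S$ for all $m$. This cannot increase the minimum error.

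For spectral decompositions $\rho_m=\sum_ia_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_ja'_j|e'_j\rangle\langle e'_j|$, let $P(i,j)=a_i|\langle e_i,e'_j\rangle|^2$ and $P'(i,j)=a'_j|\langle e_i,e'_j\rangle|^2$. The Nussbaum–Szkoła inequality ([NS09]; see [CL26] for trace-class operators) states that, for every effect $\Lambda_m$ and $\mu>0$,

$$
\operatorname{Tr}\rho_m(\mathbf1-\Lambda_m)+\mu\operatorname{Tr}\sigma\Lambda_m\ge\tfrac12\sum_{i,j}\min\{P,\mu P'\}.
$$

Fix $\alpha\in(\frac12,1)$. Under the probability distribution $e^{S\varphi(\alpha)}P^\alpha P'^{\,1-\alpha}$, the variable $\ell=\log(P/P')$ has mean $-S\varphi'(\alpha)$ and variance $S|\varphi''(\alpha)|$. Choose $\log\mu$ equal to this mean. We have

$$
\min\{P,\mu P'\}\ge P^\alpha P'^{\,1-\alpha}\mu^{1-\alpha}e^{-|\ell-\log\mu|}.
$$

Jensen's inequality, followed by averaging over $m$, gives

$$
P_{\rm e}+e^{-S(R+\varphi'(\alpha))}\ge\tfrac12e^{-SE_N(R_\alpha)-\sqrt{S|\varphi''(\alpha)|}}.
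$$

If $R>R_\alpha$, the second term on the left is exponentially smaller than the right side. Letting $R_\alpha\uparrow\min\{R,\beta\}$ proves the converse.

**Step 3: Converse for $R\le r_*$.** We show that, for large $S$, every code is Gaussian-like with

$$
F=1,\qquad r=r_*S+1,\qquad L=4r_*S+1,\qquad\delta=S^{-1/3},\qquad J=O(S^3).
$$

All constants in this step depend only on $N$.

Fix $k$. Choose an orthonormal mode basis such that $\gamma_k=(a_k,0)$, and write $\gamma_m=(a_m,\gamma_m^\perp)$. The thermal state is a product in this basis as well. Set

$$
q_m=r_*|a_m-a_k|^2,\qquad t_m=r_*|\gamma_m^\perp|^2.
$$

A class consists of the indices with given values $q=\lceil q_m\rceil$ and $t=\lceil t_m\rceil$, and with $\sqrt{r_*}\,a_m$ in a given unit square of the integer grid. There are $O(S^3)$ classes. Define

$$
g_m=\sqrt{r_*}\,\gamma_m^\perp\oplus\sqrt{t-t_m}\,\mathbf e_m,
$$

where $\mathbf e_1,\dots,\mathbf e_M$ is an orthonormal basis of an auxiliary space. Writing $\rho[\gamma]=D(\gamma)\sigma D(\gamma)^\dagger$ on the relevant modes, define

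$$
\Theta_m(z,w)=\rho[a_m]^w\rho[a_k]^{\frac12-w}\otimes\rho[\gamma_m^\perp]^z\sigma^{\frac12-z}.
$$

By Lemma A.2 and displacement covariance, this function is entire and bounded when the real parts are bounded. Condition (G0) holds with

$$
U_m(\tau)=\rho[a_m]^{i\tau_2}\rho[a_k]^{-i\tau_2}\otimes\rho[\gamma_m^\perp]^{i\tau_1}\sigma^{-i\tau_1}.
$$

The same lemma gives $b_{ml}=e^{-r_*|\gamma_m-\gamma_l|^2}$. Thus $b_{mk}\ge e^{-q-t}$, and $b_{ml}\ge e^{-|g_m-g_l|^2-2}$ within a class. It also gives

$$
\langle\sqrt{\rho_k},\Theta_m(z,w)\rangle=e^{-\psi_\beta(z)t_m-\psi_\beta(w)q_m}.
$$

By Lemma A.1(i), this is bounded as in (G2), with $2$ in place of $\Delta$.

For (G3), the first tensor factor of $\Theta_m$ has squared norm $e^{-q_m}$ when $\operatorname{Re}w=\frac14$. By Cauchy–Schwarz, the first factors contribute at most $e^{1-q}$. The second factors contribute

$$
\exp\mathcal Q_\beta(z,\sqrt{r_*}\,\gamma_m^\perp;\,z',\sqrt{r_*}\,\gamma_l^\perp),
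$$

with $\mathcal Q_\beta$ defined in (A.1). The coefficients of $\mathcal Q_\beta$ are bounded on vertical strips because $\beta>0$. Replacing its vector arguments by $g_m,g_l$ therefore changes it by $O(1)$. Lemma A.1(ii) now gives (G3) with an $O(1)$ term in place of $\Delta(\zeta)+\Delta(\zeta')$.

Since $\delta^2L$ has order $S^{1/3}$, both (2.1) and (G1)–(G3) hold for large $S$. Theorem 2.3 yields

$$
P_{\rm e}\ge e^{-KS^{2/3}}\,\frac1M\sum_m\min\{Z_m,e^{-r_*S}\}.\tag{3.1}
$$

Apply Lemma 2.4 with $f_m=\sqrt{r_*}\,\gamma_m$ and $\eta=0$. The exponent is at most $\max\{2r_*-R,r_*\}=2r_*-R$. ∎

*Remark 3.4.* The pairwise bound [CL26, Theorem 3.1] gives $P_{\rm e}\le\frac2M\sum_mZ_m$. For every code with $\max_mZ_m\le e^{-r_*S}$, inequality (3.1) therefore determines the error from the pairwise distances, up to a factor $e^{O(S^{2/3})}$.

## 4. Very Noisy Classical-Quantum Channel Coding

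**Definition 4.1 (Reliability function).** Let $x\mapsto W_x$ have a finite input alphabet and $d$-dimensional outputs. A code of length $n$ assigns to message $m$ a word $x(m)$, with output $\rho_m=\bigotimes_{i=1}^nW_{x_i(m)}$. Let $P_n^\star(R)$ be the least $P_{\rm e}$ among codes with $\lceil e^{nR}\rceil$ messages, and set

$$
E(R)=\limsup_{n\to\infty}-\tfrac1n\log P_n^\star(R).
$$

The capacity $C$ is the maximal Holevo information of the channel.

**Theorem 4.2.** For each $\lambda>0$ there is a constant $K_\lambda$ such that every finite-input channel with $W_x\ge\lambda\mathbf1$ for all $x$ satisfies

$$
E_{\rm r}(R)\le E(R)\le E_{\rm r}(R)+K_\lambda C^{5/4}\qquad\text{for all }R>0.
$$

The constant does not depend on the input alphabet.

To state the limiting curve, let $\sigma$ be a state with eigenvalues $0<\lambda_1\le\dots\le\lambda_d$. For Hermitian $H$, written in an eigenbasis of $\sigma$, define

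$$
g^{\mu\nu}(H)=\frac{H_{\mu\nu}}{\sqrt{\lambda_\mu}+\sqrt{\lambda_\nu}}\quad(\mu<\nu),\qquad g^{\mu\mu}(H)=\frac{H_{\mu\mu}}{\sqrt{8\lambda_\mu}},\qquad\beta_{\mu\nu}=\log\frac{\lambda_\nu}{\lambda_\mu},
$$

$$
\Phi_z(H)=\sum_{\mu\le\nu}\psi_{\beta_{\mu\nu}}(z)\,|g^{\mu\nu}(H)|^2.\tag{4.1}
$$

For $z\in(0,1)$, these are multiples of the Wigner–Yanase–Dyson metrics [PH96]. We have $\Phi_z=\Phi_{1-z}$ and $\Phi_{1/2}(H)=|g(H)|^2$. Also $0\le\Phi_\alpha\le\Phi_{1/2}$ for $\alpha\in[0,1]$.

**Corollary 4.3 (Very noisy limit).** Fix a full-rank state $\sigma$ and finitely many traceless Hermitian matrices $H_x$. Let $E^{(\epsilon)}$ be the reliability function of $W_x=\sigma+\epsilon H_x$, and put $\bar H_p=\sum_xp(x)H_x$. Then, uniformly in $R>0$,

$$
\lim_{\epsilon\to0}\frac{E^{(\epsilon)}(\epsilon^2R)}{\epsilon^2}=\max_{1/2\le\alpha\le1}\frac1\alpha\Big[\max_p\sum_xp(x)\,\Phi_\alpha(H_x-\bar H_p)-(1-\alpha)R\Big].
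$$

*Remark 4.4.* If every $H_x$ commutes with $\sigma$, this is the classical curve (1.1). For a qubit with $\lambda_1<\lambda_2$ and off-diagonal $H_x$ that are not all equal, it is a rescaling of $E_N$ with $N=\lambda_1/(\lambda_2-\lambda_1)$. Very noisy quantum channels therefore have a continuum of limiting shapes.

*Proof of Theorem 4.2.* The lower bound follows from (1.2). In the converse, constants depend only on $\lambda$. Note that $d\le1/\lambda$.

**Step 1: Choosing a centre.** Let $X$ be the point of least Hilbert–Schmidt norm in the convex hull of the operators $\sqrt{W_x}$. Set

$$
r_0=-\log\|X\|_2,\qquad\sigma=X^2/\|X\|_2^2,\qquad\epsilon=\max_x\|W_x-\sigma\|_\infty.
$$

Then $E_0(1)=2r_0$ and $\sigma\ge\lambda\mathbf1$. Minimality gives $\langle\sqrt{W_x},X\rangle\ge\|X\|_2^2$, that is,

$$
\operatorname{Tr}\sqrt{W_x}\sqrt\sigma\ge e^{-r_0}.\tag{4.2}
$$

Pinsker's inequality for two equiprobable letters gives $\|W_x-W_{x'}\|_1^2\le8C$. The square root is Lipschitz on matrices bounded below by $\lambda\mathbf1$, so $\epsilon\le K\sqrt C$. It suffices to prove

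$$
E(R)\le E_{\rm r}(R)+K\epsilon^{5/2}.\tag{4.3}
$$

If $\epsilon=0$, all outputs coincide and $E(R)=0$. Also, $\rho_m\ge\lambda^n\mathbf1$ implies $P_{\rm e}\ge\lambda^n/2$, so $E(R)\le\log(1/\lambda)$. We may thus assume $0<\epsilon\le\epsilon_0$ for a sufficiently small $\epsilon_0=\epsilon_0(\lambda)$.

By Lemma A.3, (4.2) and $\Phi_\alpha\le\Phi_{1/2}$, there is a number $r_1=r_0+K\epsilon^3$ such that

$$
\Phi_{1/2}(W_x-\sigma)\le r_1,\qquad\operatorname{Tr}W_x^\alpha\sigma^{1-\alpha}\ge e^{-r_1}\tag{4.4}
$$

for all $x$ and all $\alpha\in[0,1]$.

**Step 2: Rates above $r_1$.** Hölder's inequality and (4.4) give $\|\sum_xp(x)W_x^\alpha\|_{1/\alpha}\ge e^{-r_1}$. Hence $E_0(s)\le(1+s)r_1$ for all $s\ge0$. If $R'>r_1$ and $s\ge1$, then

$$
E_0(s)-sR'\le2r_1-R'\le E_{\rm r}(R')+K\epsilon^3.
$$

For $R>r_1$, inequality (4.3) follows from (1.3) by letting $R'\uparrow R$.

**Step 3: Every long code is Gaussian-like.** We use the parameters

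$$
F=\tfrac12d(d+1),\qquad r=nr_1,\qquad L=K_0n\epsilon^2,\qquad\delta=\sqrt\epsilon,
$$

where $K_0$ is a sufficiently large constant. Fix $k$, and classify the indices $m\ne k$ by the joint type of $(x(m),x(k))$. The number $J$ of classes is polynomial in $n$, so (2.1) holds for large $n$.

Fix a class. Let $\omega_i$ be the average of $W_{x_j(m)}$ over the positions $j$ with $x_j(k)=x_i(k)$. It is the same for every $m$ in the class. Put

$$
H_{m,i}=W_{x_i(m)}-\omega_i,\qquad G_i=W_{x_i(k)}-\omega_i.
$$

On the positions where $x(k)$ equals a given letter, $G_i$ is constant and the $H_{m,i}$ sum to zero. Consequently,

$$
\sum_iB(H_{m,i},G_i)=0\qquad\text{for every real-bilinear map }B.\tag{4.5}
$$

Define

$$
g_m^{\mu\nu}=\big(g^{\mu\nu}(H_{m,i})\big)_{i=1}^n,\qquad t=|g_m|^2,\qquad q=\sum_i\Phi_{1/2}(G_i).
$$

Each $|g_m^{\mu\nu}|$ depends only on the class, and $q,t\le Kn\epsilon^2\le L$. A variance is at most the second moment about any point, so (4.4) gives

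$$
t\le\sum_i\Phi_{1/2}(W_{x_i(m)}-\sigma)\le r.
$$

With $\omega=\bigotimes_i\omega_i$, set

$$
\Theta_m(z,w)=\rho_m^z\,\omega^{w-z}\,\rho_k^{\frac12-w}.
$$

Condition (G0) holds with $U_m(\tau)=\rho_m^{i\tau_1}\omega^{i(\tau_2-\tau_1)}\rho_k^{-i\tau_2}$.

We first bound $\Theta_m$ uniformly. Let $\operatorname{Re}(z,w)=(\alpha,\alpha')\in[0,\frac34]^2$. The $i$th factor of $\|\Theta_m(z,w)\|_2^2$ is

$$
\operatorname{Tr}\big[W_{x_i(m)}^{2\alpha}\,\omega_i^{\alpha'-\alpha}\,\widetilde W^{1-2\alpha'}\,\omega_i^{\alpha'-\alpha}\big],
$$

where $\widetilde W$ is $W_{x_i(k)}$ conjugated by an imaginary power of $\omega_i$. This conjugation preserves the distance to $\omega_i$, so $\|\widetilde W-\sigma\|_\infty\le3\epsilon$. All the displayed exponents are real. Lemma A.3 therefore gives

$$
\|\Theta_m(z,w)\|_2^2\le e^{Kn\epsilon^2}\le e^L.\tag{4.6}
$$

Let $Y=|\operatorname{Im}\zeta|$ in (G2), and $Y^2=|\operatorname{Im}\zeta|^2+|\operatorname{Im}\zeta'|^2$ in (G3). If $Y\ge4\delta^{-1/2}$, the required upper bounds are at least $e^{-3L+4L}$, and (4.6) suffices.

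Suppose now that $Y<4\delta^{-1/2}=4\epsilon^{-1/4}$. Lemma A.3 applies to each position. For sufficiently large $K_0$, the total error in the exponent is at most

$$
Kn\epsilon^3(1+Y)^3\le4Kn\epsilon^3+16Kn\epsilon^{11/4}Y^2\le\delta^2L+\tfrac14\delta LY^2.\tag{4.7}
$$

It remains to evaluate the quadratic terms. The $i$th factor of $\langle\Theta_m(z,w),\Theta_l(z',w')\rangle$ is

$$
\operatorname{Tr}\big[\omega_i^{\bar w-\bar z}\,W_{x_i(m)}^{\bar z}\,W_{x_i(l)}^{z'}\,\omega_i^{w'-z'}\,W_{x_i(k)}^{1-\bar w-w'}\big].
$$

By the shift invariance in Lemma A.3, its quadratic term is $Q(0,H_{m,i},H_{l,i},0,G_i)$, where $Q$ does not depend on $i$. The terms mixing $G_i$ with $H_{m,i}$ or $H_{l,i}$ sum to zero by (4.5). By Lemma A.3(iii), the remaining sum is

$$
-\sum_i\Phi_{\bar w+w'}(G_i)+\sum_{\mu\le\nu}\mathcal Q_{\beta_{\mu\nu}}(z,g_m^{\mu\nu};z',g_l^{\mu\nu}).
$$

For the arguments in (G3), Lemma A.1 bounds its real part by $-q-8\alpha t+8\alpha^2(t+u_{ml})$. Together with (4.7), this proves (G3).

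In the same way, the quadratic terms of $\langle\sqrt{\rho_k},\Theta_m(z,w)\rangle$ sum to

$$
-\sum_i\Phi_z(H_{m,i})-\sum_i\Phi_w(G_i).
$$

Lemma A.1(i) and (4.7) give (G2). Taking $z=w=\frac12$ gives the first half of (G1). Finally, for any two codewords, Lemma A.3 gives

$$
\log b_{ml}=-\sum_i\Phi_{1/2}(W_{x_i(m)}-W_{x_i(l)})+O(n\epsilon^3).\tag{4.8}
$$

Within a class the sum equals $|g_m-g_l|^2$, which proves the second half of (G1).

**Step 4: Rates at most $r_1$.** By (4.4) and (4.8), Lemma 2.4 applies with $f_m=(g(W_{x_i(m)}-\sigma))_{i=1}^n$ and $\eta=Kn\epsilon^3$. Since $\delta L=K_0n\epsilon^{5/2}$, Theorem 2.3 gives

$$
E(R)\le\max\{2r_1-R,r_1\}+K\epsilon^{5/2}.
$$

For $R\le r_1$, this is at most $2r_0-R+K\epsilon^{5/2}$ after enlarging $K$. Since $2r_0-R=E_0(1)-R\le E_{\rm r}(R)$, inequality (4.3) follows. ∎

*Proof of Corollary 4.3.* The capacity is at most the largest relative entropy of a $W_x$ with respect to $\sigma$, which is $O(\epsilon^2)$. By Theorem 4.2, it suffices to expand $E_{\rm r}$. Hölder's inequality gives

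$$
\Big\|\sum_xp(x)W_x^\alpha\Big\|_{1/\alpha}=\max_{\text{states }\sigma'}\sum_xp(x)\operatorname{Tr}W_x^\alpha\sigma'^{\,1-\alpha}.
$$

A maximizer is the normalization of $(\sum_xp(x)W_x^\alpha)^{1/\alpha}$. It equals $\sigma+O(\epsilon)$, uniformly in $p$ and $\alpha\in[\frac12,1]$. For $\sigma'=\sigma+\epsilon G$ with bounded $G$, Lemma A.3 expands the objective as

$$
1-\epsilon^2\sum_xp(x)\Phi_\alpha(H_x-G)+O(\epsilon^3).
$$

The sum is minimized by $G=\bar H_p$. Substitute this into $E_0(s)$ with $s=(1-\alpha)/\alpha$. ∎

## 5. Conclusions

The Burnashev–Holevo exponent is the exact reliability function at all positive rates for wideband coherent-state communication in thermal noise. For very noisy channels around a full-rank state, it is exact to leading order at all rates. In both cases the straight-line portion is unavoidable because pairwise errors add up under every measurement.

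Our results do not determine the low-rate exponent of a fixed finite-dimensional channel exactly. They also do not cover very noisy limits at singular states, or squeezed and entangled bosonic inputs. Theorem 2.1 holds for all ensembles, so progress on these cases may come from other choices of $T_{mk}$. A noncommutative version of Wyner's Poisson theorem [Wyn88] is a natural next problem.

## Appendix A. Properties of the Gaussian Kernel

For $\beta>0$, let $e_\pm(z)=(e^{\pm\beta z}-1)/(e^{\pm\beta/2}-1)$. For $\beta=0$, let $e_\pm(z)=2z$. For complex vectors $g,g'$, define

$$
\begin{aligned}
\mathcal Q_\beta(z,g;z',g')={}&-\psi_\beta(\bar z)|g|^2-\psi_\beta(z')|g'|^2\\
&+\overline{e_-(z)}\,e_-(z')\langle g,g'\rangle+\overline{e_+(z)}\,e_+(z')\langle g',g\rangle.
\end{aligned}\tag{A.1}
$$

**Lemma A.1.** Let $\beta\ge0$.

(i) If $\operatorname{Re}z=\alpha\in[0,1]$, then $\operatorname{Re}\psi_\beta(z)\ge\psi_\beta(\alpha)$ and $4\alpha(1-\alpha)\le\psi_\beta(\alpha)\le1$.

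(ii) If $|g|^2=|g'|^2=t$, $u=|\langle g,g'\rangle|$ and $\operatorname{Re}z=\operatorname{Re}z'=\alpha\in[0,\frac12]$, then

$$
\operatorname{Re}\mathcal Q_\beta(z,g;z',g')\le-8\alpha t+8\alpha^2(t+u).
$$

*Proof.* By continuity, assume $\beta>0$. Part (i) follows from $\operatorname{Re}\cosh(a+ib)\le\cosh a$ and from

$$
0\le\cosh(\beta y)-1\le4y^2(\cosh(\beta/2)-1),\qquad|y|\le\tfrac12.
$$

The latter holds term by term in the power series.

For (ii), write $\psi_\beta(z)=\sum_\pm(1-e^{\pm\beta z})/(e^{\pm\beta/2}-1)^2$. Expanding squares gives

$$
|e_+(z)|^2+|e_-(z)|^2=2\operatorname{Re}\psi_\beta(z)-\psi_\beta(2\alpha).
$$

By the arithmetic–geometric mean inequality, the last two terms of (A.1) have total modulus at most $u\,(\operatorname{Re}\psi_\beta(z)+\operatorname{Re}\psi_\beta(z')-\psi_\beta(2\alpha))$. Since $u\le t$, part (i) gives

$$
\operatorname{Re}\mathcal Q_\beta\le-8\alpha(1-\alpha)(t-u)-8\alpha(1-2\alpha)u,
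$$

which is the claimed bound. ∎

**Lemma A.2 (Displaced thermal states).** In the notation of Section 3, the function $\vartheta_\gamma(z)=\rho[\gamma]^z\sigma^{1/2-z}$ extends from $0\le\operatorname{Re}z\le\frac12$ to an entire Hilbert–Schmidt-valued function. It is bounded on vertical strips, and

$$
\langle\vartheta_\gamma(z),\vartheta_{\gamma'}(z')\rangle=\exp\mathcal Q_\beta(z,\sqrt{r_*}\,\gamma;z',\sqrt{r_*}\,\gamma').
$$

In particular, $\langle\sqrt\sigma,\vartheta_\gamma(z)\rangle=e^{-|\gamma|^2\varphi(z)}$ and $\|\vartheta_\gamma(z)\|_2^2=e^{-|\gamma|^2\varphi(2\operatorname{Re}z)}$.

*Proof.* We use the standard identities

$$
D(a)D(a')=e^{-i\operatorname{Im}\langle a,a'\rangle}D(a+a'),\qquad\operatorname{Tr}\sigma D(a)=e^{-(N+1/2)|a|^2},
$$

and $\sigma^{i\tau}D(a)\sigma^{-i\tau}=D(e^{-i\beta\tau}a)$. For imaginary $z$ and $v=e^{-\beta z}$, they give

$$
\rho[\gamma]^z\sigma^{-z}=e^{i|\gamma|^2\operatorname{Im}v}D((1-v)\gamma).
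$$

Its expectation in $\sigma$ is

$$
\exp\{|\gamma|^2[(N+1)(v-1)+N(v^{-1}-1)]\}=e^{-|\gamma|^2\varphi(z)}.\tag{A.2}
$$

They also give

$$
\operatorname{Tr}\sigma D(a)^\dagger D(a')=\operatorname{Tr}[\sigma D(a)]\,\operatorname{Tr}[\sigma D(a')]\,e^{(N+1)\langle a,a'\rangle+N\langle a',a\rangle}.
$$

Since $(N+1)(1-e^{-\beta/2})^2=N(e^{\beta/2}-1)^2=r_*$, the claimed formula holds for imaginary $z,z'$.

Let $\mathcal D$ be the relative modular operator $X\mapsto\rho[\gamma]X\sigma^{-1}$, which is positive and self-adjoint on the Hilbert–Schmidt space. By (A.2), the spectral distribution of $\log\mathcal D$ in the vector $\sqrt\sigma$ is that of $\beta$ times a difference of independent Poisson variables. All its exponential moments are finite. Thus $\vartheta_\gamma(z)=\mathcal D^z\sqrt\sigma$ is entire and bounded on vertical strips. Analytic continuation in $\bar z$ and $z'$ completes the proof. ∎

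**Lemma A.3 (Expansion at a full-rank state).** Let $\sigma\ge\lambda\mathbf1$ be a state. Let $z_1,\dots,z_j\in\mathbb C$, where $j\le5$, $\sum_az_a=1$ and $|\operatorname{Re}z_a|\le2$. Put $\Upsilon=1+\max_a|\operatorname{Im}z_a|$. For traceless Hermitian $H_a$, let $Q(H_1,\dots,H_j)$ be the quadratic Taylor term at zero of

$$
\mathcal W(H_1,\dots,H_j)=\operatorname{Tr}\big[(\sigma+H_1)^{z_1}\cdots(\sigma+H_j)^{z_j}\big].
$$

The following statements hold, with constants depending only on $\lambda$.

(i) Suppose that $\sigma+H_a\ge\lambda\mathbf1$, that $\|H_a\|_\infty\le3\epsilon$, and that $\epsilon\Upsilon$ is sufficiently small. Then $Q=O(\epsilon^2\Upsilon^2)$ and $\mathcal W=\exp\{Q+O(\epsilon^3\Upsilon^3)\}$.

(ii) Adding the same traceless Hermitian matrix to all arguments does not change $Q$.

(iii) The quadratic term of $\operatorname{Tr}(\sigma+H)^z(\sigma+H')^{1-z}$ is $-\Phi_z(H-H')$. That of $\operatorname{Tr}[\sigma^{1-\bar z-z'}(\sigma+H)^{\bar z}(\sigma+H')^{z'}]$ is

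$$
\sum_{\mu\le\nu}\mathcal Q_{\beta_{\mu\nu}}\big(z,g^{\mu\nu}(H);z',g^{\mu\nu}(H')\big).
$$

*Proof.* Whenever all arguments agree, $\mathcal W=1$. At such a point, the derivative in argument $a$ along a traceless matrix $G$ is $z_a\operatorname{Tr}G=0$. Differentiating this identity along the diagonal proves (ii).

On states $\rho\ge\lambda\mathbf1$, the first three derivatives of $\log\rho$ are bounded, and $\|\rho^{sz_a}\|_\infty\le\lambda^{-2}$ for $s\in[0,1]$. Duhamel's formula for $\rho^{z_a}=\exp(z_a\log\rho)$ therefore bounds its derivative of order $\ell\le3$ by $K\Upsilon^\ell$. Taylor's theorem gives $\mathcal W=1+Q+O(\epsilon^3\Upsilon^3)$, which proves (i).

The derivative of $\rho\mapsto\rho^z$ at $\sigma$ multiplies $H_{\mu\nu}$ by $(\lambda_\mu^z-\lambda_\nu^z)/(\lambda_\mu-\lambda_\nu)$, interpreted as a limit for equal eigenvalues. By (ii), the first quadratic term in (iii) has the form $-\widetilde\Phi(H-H')$. Its mixed part at $H'=H$ is

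$$
2\widetilde\Phi(H)=\sum_{\mu,\nu}|H_{\mu\nu}|^2\,\frac{(\lambda_\mu^z-\lambda_\nu^z)(\lambda_\mu^{1-z}-\lambda_\nu^{1-z})}{(\lambda_\mu-\lambda_\nu)^2}=2\Phi_z(H).
$$

The second trace is the inner product of $(\sigma+H)^z\sigma^{1/2-z}$ and $(\sigma+H')^{z'}\sigma^{1/2-z'}$. Its unmixed quadratic terms are $-\Phi_{\bar z}(H)-\Phi_{z'}(H')$. Its mixed term is the inner product of the two first-order variations.

For $\mu<\nu$, the variation of the first operator has entry $e_-(z)g^{\mu\nu}(H)$ at $(\mu,\nu)$ and entry $e_+(z)\overline{g^{\mu\nu}(H)}$ at $(\nu,\mu)$, with $\beta=\beta_{\mu\nu}$. Its diagonal entries are $\sqrt8\,z\,g^{\mu\mu}(H)$. Summing the products of entries gives the cross terms in (A.1). ∎

## Appendix B. A Phase Removal Inequality

The overlaps in (2.8) involve the moduli of blockwise inner products, while distances involve only the real part of their sum. The next lemma compares the two after summation. It uses the positivity of moments of a Gram matrix, as in Welch's bound [Wel74].

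**Lemma B.1.** Let $g_m=(g_m^f)_{f=1}^F$ be finitely many vectors in a direct sum of finite-dimensional complex Hilbert spaces, with $|g_m|^2=t$. Let $u_{ml}=\sum_f|\langle g_m^f,g_l^f\rangle|$, and let $\kappa_t$ be as in (2.8). For all $c_m\ge0$,

$$
\sum_{m,l}c_mc_l\,\kappa_t(u_{ml})\le K(1+t)^{F+4}\Big(\sum_mc_m^2+e^t\sum_{m\ne l}c_mc_l\,e^{-|g_m-g_l|^2}\Big),
$$

where $K$ depends only on $F$.

*Proof.* Denote the last parenthesis by $V$. Put $v_{ml}=\operatorname{Re}\langle g_m,g_l\rangle$, and write $[a]=\sum_{m,l}c_mc_la_{ml}$. Functions of $u$ and $v$ are taken entrywise. With tensor products over $\mathbb R$,

$$
[v^j]=\Big|\sum_mc_mg_m^{\otimes j}\Big|^2\ge0,\qquad j=0,1,2,\dots\tag{B.1}
$$

**Step 1: The constant term.** By (B.1), $e^{-t}[1]\le[e^{v-t}]$. The diagonal entries of $e^{v-t}$ equal one. Off the diagonal, use $e^{v-t}\le\frac12(e^{2v-t}+e^{-t})$ and $e^{2v_{ml}-t}=e^te^{-|g_m-g_l|^2}$. Rearranging gives

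$$
e^{-t}[1]\le2V.\tag{B.2}
$$

Since $\kappa_t\le1$, this proves the lemma for $t<1$. Assume $t\ge1$ from now on.

**Step 2: Comparing moments.** Let $U$ multiply the $F$ summands by independent uniform phases, and put $v^U_{ml}=\operatorname{Re}\langle g_m,Ug_l\rangle$. Since $U$ is orthogonal over $\mathbb R$, Cauchy–Schwarz and (B.1) give $[(v^U)^j]\le[v^j]$.

Let $j\ge2$ be even, and fix $m,l$. With probability $(\pi\sqrt j)^{-F}$, every phase is within $j^{-1/2}$ of a prescribed phase that makes the corresponding inner product nonnegative. On this event,

$$
(v^U_{ml})^j\ge\cos^j(j^{-1/2})\,u_{ml}^j\ge\tfrac12u_{ml}^j.
$$

Averaging over $U$ yields $[u^j]\le2(\pi\sqrt j)^F[v^j]$.

Put $v_+=\max\{v,0\}$ and $\hat v=\max\{v,1\}\in[1,t]$. Since $j+1$ is odd, (B.1) gives $[|v|^{j+1}]\le2[v_+^{j+1}]$. Hence

$$
[v^j]\le[1+|v|^{j+1}]\le3t\,[\hat v^j].
$$

For every even $j$ with $0\le j\le t/2$, we conclude that

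$$
[u^j]\le6t(\pi\sqrt t)^F[\hat v^j].\tag{B.3}
$$

**Step 3: Passing from moments to the kernel.** For these $j$, let $a_j=\min_{1\le y\le t}\kappa_t(y)y^{-j}$. We claim that

$$
\kappa_t(u)\le t^2\sum_ja_ju^j,\qquad0\le u\le t.\tag{B.4}
$$

For $u\le1$, this follows from $\kappa_t(u)\le\kappa_t(1)=a_0$. For $u\ge1$, observe that

$$
\log\kappa_t(y)=t\tanh\big(\tfrac12\log(y/t)\big)
$$

is a convex function of $\log y$ for $y\le t$. Its slope $j_*$ at $y=u$ lies in $[0,t/2]$, and $\kappa_t(y)\ge\kappa_t(u)(y/u)^{j_*}$. Choose an even $j$ with $0\le j_*-j<2$. Then, for $1\le y\le t$,

$$
\kappa_t(y)(u/y)^j\ge\kappa_t(u)(y/u)^{j_*-j}\ge t^{-2}\kappa_t(u).
$$

This proves (B.4).

Combining (B.3), (B.4) and $a_j\hat v^j\le\kappa_t(\hat v)$ gives

$$
[\kappa_t(u)]\le K(1+t)^{F+4}[\kappa_t(\hat v)].
$$

On the diagonal, $\kappa_t(\hat v)=1$. Off the diagonal, the inequality $\kappa_t(y)\le e^{2y-t}$ gives $\kappa_t(\hat v)\le e^{2-t}+e^{2v-t}$. By (B.2), $[\kappa_t(\hat v)]\le(1+2e^2)V$, which completes the proof. ∎
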